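# The exact order of the equivalent kernel error for L-smoothing splines with random knots

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how closely the Green function approximates the weights of an L-smoothing spline with i.i.d. knots. The relative mean square error over the knots is found up to absolute constants and an additive term $1/n$, for every regular differential operator and every design distribution for which the Green function exists. It tends to zero if and only if a Lindeberg condition holds. For a fixed design distribution, a fixed operator with a bounded smoothing parameter and a regression function of finite penalty, this condition also yields the asymptotic mean squared error at the knots.

**Keywords:** Nonparametric regression; equivalent kernel; Green function; hat matrix; Lindeberg condition.

## 1. Introduction

Suppose that we observe

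$$y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $n\ge2$ and $t_i\in[0,1]$. The errors are i.i.d., independent of the knots $t_i$, with mean zero and variance $\sigma^2>0$. Let $L=\sum_{j=0}^m a_jD^j$, $m\ge1$, be *regular*, meaning that the $a_j$ and $1/a_m$ are bounded and measurable. The smoothing parameter is absorbed in $L$. The L-smoothing spline $\hat g$ (Kimeldorf and Wahba, 1971) minimizes

$$\frac1n\sum_{i=1}^n(y_i-f(t_i))^2+\int_0^1(Lf)^2 \tag{1}$$

over the Sobolev space $\mathcal H=W_2^m[0,1]$.

Let $\mu$ be any probability measure on $[0,1]$ such that no nonzero solution of $Lf=0$ vanishes $\mu$-almost everywhere. Then

$$\|f\|^2=\int_0^1(Lf)^2+\int f^2\,d\mu \tag{2}$$

defines an equivalent Hilbert norm on $\mathcal H$, with a continuous reproducing kernel $G$. This kernel is the Green function of $L^*L+\mu$ under natural boundary conditions, in the weak sense. The estimator has the form $\hat g(t)=n^{-1}\sum_iW(t,t_i)y_i$. If (1) has several minimizers, they agree at the knots, and we take the one of least norm.

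Abramovich (1993, Theorem 1) states that $G$ is asymptotically the equivalent kernel $W$ when the knots approach the uniform distribution. His theorem has no error bound, so it does not say how $L$ may vary with $n$. For polynomial splines and regular designs, quantitative results are due to Silverman (1984), Messer (1991), Nychka (1995) and Eggermont and LaRiccia (2006a,b). Abramovich and Grinshtein (1999) derive asymptotic forms of the kernel for general $L$. The closest of these works is Eggermont and LaRiccia (2006b). For $L=h^mD^m$ and i.i.d. knots with density bounded above and below, they bound the uniform distance between the noise parts of the two estimators by $h^{-1/2}(nh)^{-1}$ times a logarithm.

General penalties are studied in ridge and Gaussian process regression (see Sollich and Williams, 2004, for the equivalent kernel). Hsu, Kakade and Zhang (2014) compare the sample and population problems when $n$ exceeds $\sup_tG(t,t)$ by a logarithmic factor. Mourtada and Rosasco (2022) obtain upper bounds for the risk without logarithms, and Misiakiewicz and Saeed (2024) approximate the risk under concentration assumptions on the eigenfunctions. These results give sufficient conditions. We know of no earlier estimate of $W-G$ that is two-sided for each operator and design distribution.

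We give such an estimate. For knots that are i.i.d. with law $\mu$, put

$$\rho=\frac{E\sum_{i,j}\{W(t_i,t_j)-G(t_i,t_j)\}^2}{E\sum_{i,j}G^2(t_i,t_j)},$$

$$w(t)=\frac1n\int G^2(t,s)\,d\mu(s)+\frac{G^2(t,t)}{n^2},\qquad \Lambda=\frac{\int\min(w,w^2)\,d\mu}{\int w\,d\mu}. \tag{3}$$

Up to a factor between $1-1/n$ and $1$, $\sigma^2w(t)$ is the expected noise variance of the kernel estimator at a knot placed at $t$. Our main result is

$$c\Lambda-\frac1n\le\rho\le C\Lambda$$

with *absolute* constants $c,C>0$. Hence the order of $L$, its coefficients and $\mu$ may all vary with $n$, and $\mu$ may have a vanishing density or none. The result concerns mean square error and does not replace uniform bounds where those are available.

Section 2 proves this estimate, together with an upper bound for arbitrary knots that contains Abramovich's theorem. Section 3 evaluates $\Lambda$ for doubling designs, and Section 4 treats the mean squared error.

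## 2. The error of the equivalent kernel

We prepare the main theorem by a sequence of lemmas. We write $\|\cdot\|_p$ for Schatten norms, so that $\|\cdot\|_2$ is the Frobenius norm, and $|\cdot|$ for the Euclidean norm. In this section $\lesssim$ hides only absolute constants.

The operator notation follows the theory of regularized least squares (Caponnetto and De Vito, 2007; Hsu, Kakade and Zhang, 2014). Let $G_t=G(t,\cdot)$, and define on $\mathcal H$

$$T=\int G_t\otimes G_t\,d\mu(t),\qquad P=I-T,$$

where $(x\otimes x)f=\langle x,f\rangle x$. Then $\langle f,Tf\rangle=\int f^2d\mu$ and $\langle f,Pf\rangle=\int(Lf)^2$. In particular $0\le T\le I$, and $T$ has finite trace. Put

$$x_i=n^{-1/2}G_{t_i},\qquad \Phi f=(\langle x_i,f\rangle)_{i\le n},\qquad B=\Phi^*\Phi=\sum_ix_i\otimes x_i,$$

$$\Delta=B-T,\qquad A=P+B=I+\Delta .$$

Since $\Delta$ is compact, $A$ has a bounded Moore–Penrose inverse $A^+$. The normal equation for (1) is $A\hat g=n^{-1/2}\Phi^*y$, so $W(t,s)=\langle G_t,A^+G_s\rangle$. We have to compare the matrices

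$$H=\Phi A^+\Phi^*=\big(W(t_i,t_j)/n\big),\qquad \Gamma=\Phi\Phi^*=\big(G(t_i,t_j)/n\big).$$

If $0\le S\le A$, then $S^{1/2}(A^+)^{1/2}$ is a contraction, whence

$$SA^+S\le S. \tag{4}$$

The first lemma holds for arbitrary vectors $x_i\in\mathcal H$. To *delete* a vector means to replace it by zero. Part (c) is the classical leave-one-out identity (Craven and Wahba, 1979).

**Lemma 1.** (a) *We have $0\le H\le I$, and there is a contraction $U:\mathcal H\to\mathbb R^n$ such that*

$$\Gamma-H=U\Delta U^*=\Phi\Delta\Phi^*-U\Delta^2U^*. \tag{5}$$

(b) *If $H'$ results from deleting $k$ vectors, then $\|H-H'\|_2^2\le2k$.*

(c) *Let $H^{(k)}$ and $A^{(k)}$ result from deleting $x_k$. For $i,j\ne k$, with $0/0=0$,*

$$H^{(k)}_{ij}-H_{ij}=\frac{H_{ik}H_{kj}}{1-H_{kk}}.$$

*If $H_{kk}<1$, then also $\langle x_k,(A^{(k)})^+x_j\rangle=H_{kj}/(1-H_{kk})$.*

**Proof.** Since $B\le A$, the map $U=\Phi(A^+)^{1/2}$ is a contraction and $\Phi=UA^{1/2}$. Thus $H=UU^*$, $\Gamma=UAU^*$ and $\Phi\Delta\Phi^*=U(\Delta+\Delta^2)U^*$. This proves (a).

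Let primes denote objects after deletion. Suppose that $z\in\mathbb R^n$ agrees with $Hz$ at the deleted positions. The element $f=A^+\Phi^*z$ satisfies $Af=\Phi^*z$ and $\Phi f=Hz$. Cancelling the deleted terms gives $A'f=\Phi'^*z$, so $H'z=\Phi'f$. Thus $H'z$ equals $Hz$ at the retained positions and is zero elsewhere.

In particular, $H=H'$ on the subspace where both $z$ and $Hz$ vanish at the deleted positions. Its codimension is at most $2k$, and $-I\le H-H'\le I$. This proves (b).

For (c), take $z=e_j+ce_k$ with $c=H_{kj}/(1-H_{kk})$, noting that $H_{kk}=1$ forces $H_{kj}=0$. This gives the first formula, together with $A^{(k)}f=x_j$ and $\langle x_k,f\rangle=c$. Finally, if $A^{(k)}f_0=0$, then $Af_0=\langle x_k,f_0\rangle x_k$, so $\langle x_k,f_0\rangle=H_{kk}\langle x_k,f_0\rangle$. When $H_{kk}<1$, all solutions of $A^{(k)}f=x_j$ therefore have $\langle x_k,f\rangle=c$. □

Identity (5) needs no lower bound on $A$, and this is what allows us to dispense with logarithms and regularity of the design.

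Let $\mu_n$ be the empirical measure of the knots. Since $\Delta=\int G_t\otimes G_t\,d(\mu_n-\mu)(t)$,

$$\delta^2:=\|\Delta\|_2^2=\iint G^2(t,s)\,d(\mu_n-\mu)(t)\,d(\mu_n-\mu)(s).$$

By continuity of $G$, this tends to zero if $L$ and $\mu$ are fixed and $\mu_n\to\mu$ weakly. Applying (5), and the Neumann series for $A^{-1}$ when $\delta<1$, we obtain a quantitative form of Abramovich's theorem.

**Theorem 1.** *For arbitrary knots, $\|H-\Gamma\|_2\le\delta$. If $\delta<1$, then for all $t,s$,*

$$|W(t,s)-G(t,s)|\le\frac{\delta}{1-\delta}\{G(t,t)G(s,s)\}^{1/2}.$$

*In particular, $W\to G$ uniformly if $L$ and $\mu$ are fixed and $\mu_n\to\mu$ weakly.* □

From now on the knots are i.i.d. with law $\mu$. Define

$$d(t)=\frac{G(t,t)}n,\qquad v(t)=\frac1n\int G^2(t,s)\,d\mu(s),$$

so that $w=v+d^2$. Inside expectations these functions are evaluated at a point with law $\mu$, and a subscript $i$ means evaluation at $t_i$. We have

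$$d_i=\|x_i\|^2,\qquad v_i=\langle x_i,Tx_i\rangle\le d_i,\qquad E(\Gamma_{ij}^2\mid t_i)=v_i/n\quad(j\ne i).$$

Consequently

$$(n-1)Ew\le E\|\Gamma\|_2^2\le nEw. \tag{6}$$

Let $\psi(z)=\min(z,z^2)$ for $z\ge0$. This function is increasing, and $\psi(cz)\le c^2\psi(z)$ for $c\ge1$. Hence $\psi(z+z')\le4\psi(z)+4\psi(z')$. The convex function $z^2/(1+z)$ lies between $\psi/2$ and $\psi$, so $\psi(EY)\le2E\psi(Y)$ for $Y\ge0$. Put

$$\mathcal E=E\|H-\Gamma\|_2^2,\qquad Q=nE\psi(w),$$

$$Q_1=nE\psi(v),\qquad Q_2=nE\psi(d^2),\qquad q=nE\{v\min(1,d^2)\}.$$

Then

$$\max(Q_1,Q_2,q)\le Q\le4(Q_1+Q_2),\qquad q\le\eta Q_2+Q_1/\eta\quad(0<\eta\le1). \tag{7}$$

For the last inequality, use $v=\psi(v)$ where $v\ge1$, and the arithmetic–geometric mean inequality where $v<1$.

For a Borel set $F\subset[0,1]$, write $E_F\varphi=\int_F\varphi\,d\mu$ and

$$X_i=1_F(t_i)\,x_i\otimes x_i,\qquad B_F=\sum_iX_i,\qquad T_F=EB_F,\qquad Z=B_F-T_F .$$

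The next lemma consists of moment bounds of noncommutative Rosenthal type (cf. Junge and Xu, 2003), which we prove directly.

**Lemma 2.** *For every nonrandom operator $0\le S\le I$,*

$$E\operatorname{tr}(SZ^4)\le4nE\{1_F(t_1)d_1^3\langle x_1,Sx_1\rangle\}+12nE_F(d^2v). \tag{8}$$

*Moreover,*

$$E\operatorname{tr}(T_FZT_FZ)\le nE_Fv^2,\qquad |E\operatorname{tr}(T_FZ^3)|\le2nE_F(d^2v)+2E_Fv^2. \tag{9}$$

**Proof.** Write $Z=\sum\xi_i$ with $\xi_i=X_i-EX_i$. On expanding, every term in which some index occurs exactly once has mean zero. Since $2d_1d_2\le d_1^2+d_2^2$,

$$\chi:=E\|X_1X_2\|_2^2=E\{1_F(t_1)1_F(t_2)d_1d_2\Gamma_{12}^2\}\le E_F(d^2v)/n .$$

We have $\operatorname{tr}(S\xi_1^4)=\|S^{1/2}\xi_1^2\|_2^2$ and

$$\xi_1^2=X_1^2-X_1EX_2-(EX_2)X_1+(EX_2)^2 .$$

By Jensen's inequality, each of the last three terms has expected squared Frobenius norm at most $\chi$. Thus

$$E\operatorname{tr}(S\xi_1^4)\le4E\{1_F(t_1)d_1^3\langle x_1,Sx_1\rangle\}+12\chi .$$

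There remain $3n(n-1)$ terms with two pairs of indices. Each has expectation at most

$$E\|\xi_1\xi_2\|_2^2=\operatorname{tr}\{(E\xi_1^2)^2\}\le\operatorname{tr}\{(EX_1^2)^2\}=\chi .$$

This follows from independence for the pattern $1122$, and from the Cauchy–Schwarz inequality for $1212$ and $1221$. Summing gives (8).

Next,

$$E\operatorname{tr}(T_F\xi_1T_F\xi_1)\le E\|T_F^{1/2}X_1T_F^{1/2}\|_2^2\le E_Fv^2,$$

which gives the first bound in (9). For the second, $E\operatorname{tr}(T_FZ^3)=nE\operatorname{tr}\{(\xi_1T_F\xi_1)\xi_1\}$ and $-T_F/n\le\xi_1\le X_1$. This expression is therefore at least $-E_Fv^2$, and at most

$$nE\{1_F(t_1)\|T_F^{1/2}\xi_1x_1\|^2\}\le2nE_F(d^2v)+2nE\|T_F^{1/2}X_2x_1\|^2\le2nE_F(d^2v)+2E_Fv^2 .\qquad\square$$

In Lemmas 3 and 4 we take $F=\{d\le1\}$ and $T'=T-T_F$. Since $0\le T'\le T\le I$,

$$\|T'\|_4^4\le\|T'\|_2^2\le\operatorname{tr}(T'T)=nE(v1_{d>1})\le q. \tag{10}$$

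**Lemma 3.** $\mathcal E\lesssim Q$.

**Proof.** Delete the vectors with $d_i>1$, obtaining $\Phi_F,H_F,\Gamma_F$. Where $d>1$ we have $\psi(w)=w>1$. By Lemma 1(b) and by counting rows and columns,

$$E\|H-H_F\|_2^2\le2n\Pr(d>1)\le2Q,\qquad E\|\Gamma-\Gamma_F\|_2^2\le2nE(w1_{d>1})\le2Q .$$

After deletion $\Delta$ becomes $Z-T'$, so (5) gives

$$\|\Gamma_F-H_F\|_2\le\|\Phi_FZ\Phi_F^*\|_2+\|\Phi_FT'\Phi_F^*\|_2+\|Z-T'\|_4^2 .$$

By (8), $E\|Z\|_4^4\le4Q_2+12q$. With (10), this shows that the third term has second moment $\lesssim Q$. The same holds for the second term, because

$$\|\Phi_FT'\Phi_F^*\|_2\le\|B_FT'\|_2\le\|T'\|_2+\|Z\|_4\|T'\|_4 .$$

Finally,

$$\|\Phi_FZ\Phi_F^*\|_2^2=\operatorname{tr}(B_FZB_FZ)=\operatorname{tr}(T_FZT_FZ)+2\operatorname{tr}(T_FZ^3)+\operatorname{tr}Z^4. \tag{11}$$

Since $v\le1$ on $F$, Lemma 2 bounds the expectation of (11) by a multiple of $Q$. □

Let $\Pi$ be the spectral projection of $A$ for $[0,\frac12)$, and let $N$ be its rank.

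**Lemma 4.** $EN\lesssim q$.

**Proof.** The number $N$ counts the eigenvalues of $\Delta$ below $-\frac12$, and $\Delta\ge Z-T'$. By the min–max principle, $N$ is at most the number of eigenvalues of $Z$ below $-\frac14$ plus the number of eigenvalues of $T'$ above $\frac14$. Since $Z\ge-T$, a unit eigenvector $u$ of the first kind has $\langle u,Tu\rangle>\frac14$. Hence

$$N\le4^5\operatorname{tr}(TZ^4)+16\|T'\|_2^2 .$$

Now apply (8) with $S=T$, using $d^3v\le d^2v$ on $F$, and then (10). □

We turn to the lower bound. Each knot changes the block of $H$ belonging to the other knots by a rank-one matrix, while leaving that block of $\Gamma$ unchanged. The next lemma shows that the resulting fluctuations add up. Its proof is a form of the projection method of Hájek (1968). Put $r_i=\sum_{j\ne i}\Gamma_{ij}^2$.

**Lemma 5.** $Q_1\lesssim nE\psi(r_1)\lesssim\mathcal E+Ew$.

**Proof.** The first inequality follows from $E(r_1\mid t_1)\ge v_1/2$ and the properties of $\psi$.

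For the second, let $J=\{1,\dots,\lfloor n/2\rfloor\}$, and let $K$ be the set of remaining indices. A subscript $J$ on a matrix denotes its $J\times J$ block, and $t_J=(t_j)_{j\in J}$. For $k\in K$ define

$$h_k=(H_{jk})_{j\in J},\qquad \gamma_k=(\Gamma_{jk})_{j\in J},\qquad u_k=E(h_k\mid t_J,t_k),$$

$$M_k=H^{(k)}_J-H_J=\frac{h_kh_k^\top}{1-H_{kk}} .$$

From $H^2\le H$ we get $|h_k|^2\le H_{kk}(1-H_{kk})$. Hence

$$M_k\ge h_kh_k^\top,\qquad \operatorname{tr}M_k\le|h_k|^2+H_{kk}^2\le(H^2)_{kk}. \tag{12}$$

Also $\sum_{k\in K}h_kh_k^\top\le I$, since $H$ is a contraction. Jensen's inequality and symmetry in $k$ give

$$V:=E(u_ku_k^\top\mid t_J)\le E(h_kh_k^\top\mid t_J)\le I/|K|. \tag{13}$$

Given $t_J$, the matrices $Y_k=u_ku_k^\top-V$ are independent and centred. Their sum $Y$ therefore satisfies

$$E\|Y\|_2^2\le s:=\sum_{k\in K}E|u_k|^4<\infty .$$

Now $(\Gamma-H)_J=(\Gamma-H^{(k)})_J+M_k$. The first summand does not involve $t_k$, and $Y_k$ has mean zero given all the knots other than $t_k$. By (12), (13) and Jensen's inequality,

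$$E\operatorname{tr}\{(\Gamma-H)_JY_k\}=E\operatorname{tr}(M_kY_k)\ge E(u_k^\top h_k)^2-\frac{E(H^2)_{kk}}{|K|}\ge E|u_k|^4-\frac{E\|H\|_2^2}{n|K|}.$$

Summing over $k$ and using the Cauchy–Schwarz inequality, we find

$$s-\frac1nE\|H\|_2^2\le(\mathcal Es)^{1/2}\le\frac{\mathcal E+s}2 .$$

By (6), $E\|H\|_2^2\le2\mathcal E+2nEw$. It follows that $s\le3\mathcal E+4Ew$.

Since $\gamma_k$ is a function of $(t_J,t_k)$, we have $\gamma_k-u_k=E(\gamma_k-h_k\mid t_J,t_k)$. Thus $\sum_kE|\gamma_k-u_k|^2\le\mathcal E$, and

$$\sum_{k\in K}E\psi(|\gamma_k|^2)\le16\sum_{k\in K}E\big(|u_k|^4+|\gamma_k-u_k|^2\big)\lesssim\mathcal E+Ew .$$

Finally, $r_n-|\gamma_n|^2$ is a sum of $|K|-1\le|J|$ terms $\Gamma_{jn}^2$, so it is stochastically dominated by $|\gamma_n|^2$. Hence $E\psi(r_n)\le8E\psi(|\gamma_n|^2)$. As $|K|\ge n/2$, the lemma follows. □

The remaining part of $Q$ is detected on the diagonal.

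**Lemma 6.** $Q_2\lesssim\mathcal E+Q_1+nE\psi(r_1)+EN$.

**Proof.** Put $\tilde A=A+\Pi\ge\frac12I$ and $\beta_i=\langle x_i,A^+\Pi x_i\rangle$. Since $x_i\perp\ker A$,

$$H_{ii}\le\langle x_i,\tilde A^{-1}x_i\rangle+\beta_i,\qquad \langle x_i,\Pi x_i\rangle\le\beta_i,\qquad \sum_i\beta_i=\operatorname{tr}(U\Pi U^*)\le N .$$

Fix $i$, and let $S=B-x_i\otimes x_i+\Pi$ and $\zeta=(S-T)x_i$. Then $0\le S\le\tilde A$ and $(1+d_i)x_i=\tilde Ax_i-\zeta$. Therefore

$$(1+d_i)^2\langle x_i,\tilde A^{-1}x_i\rangle=(1+d_i)d_i-\langle x_i,\zeta\rangle+\langle\zeta,\tilde A^{-1}\zeta\rangle .$$

Here $-\langle x_i,\zeta\rangle\le v_i$. By (4), with $\tilde A$ in place of $A$,

$$\langle\zeta,\tilde A^{-1}\zeta\rangle\le2\langle x_i,Sx_i\rangle+4\|Tx_i\|^2\le2r_i+2\beta_i+4v_i .$$

Using also $H_{ii}\le1$, we obtain

$$H_{ii}-\frac{d_i}{1+d_i}\le\min(1,\,5v_i+2r_i+3\beta_i).$$

As $\Gamma_{ii}=d_i$, it follows that

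$$\frac{d_i^2}{1+d_i}\le|\Gamma_{ii}-H_{ii}|+\min(1,\,5v_i+2r_i+3\beta_i).$$

The square of the left side is at least $\psi(d_i^2)/4$, and $\min(1,z)^2\le\psi(z)$. Hence

$$\psi(d_i^2)\lesssim(\Gamma_{ii}-H_{ii})^2+\psi(v_i)+\psi(r_i)+\beta_i .$$

Sum over $i$ and take expectations. □

We can now assemble the main result. Lemmas 4–6 give $Q_2\le C_0(\mathcal E+Ew+q)$ with an absolute constant $C_0\ge1$. Insert (7) with $\eta=1/(2C_0)$. Since $G$ is bounded, $Q_2$ is finite and the term $Q_2/2$ can be absorbed on the left. Lemma 5 then yields $Q_1+Q_2\lesssim\mathcal E+Ew$. With Lemma 3,

$$\mathcal E\lesssim Q\lesssim\mathcal E+Ew. \tag{14}$$

Now use (6) and $Q=n\Lambda Ew$. Observe also that if $\ell(\eta)=E(w1_{w>\eta})/Ew$, then $\eta\ell(\eta)\le\Lambda\le\eta+\ell(\eta)$ for $0<\eta\le1$. We have established the following.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For every $n\ge2$, every regular $L$, every $\mu$ for which (2) is a norm, and i.i.d. knots with law $\mu$,*

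$$c\Lambda-\frac1n\le\rho\le C\Lambda .$$

*If $L$ and $\mu$ depend on $n$ in any way, then $\rho\to0$ as $n\to\infty$ if and only if*

$$\frac{\int_{\{w>\eta\}}w\,d\mu}{\int w\,d\mu}\to0\qquad\text{for every }\eta>0. \tag{15}$$

□

The term $1/n$ cannot be omitted. For $L=kD$, with $n$ fixed and $k\to\infty$, both $H$ and $\Gamma$ tend to the averaging matrix, whereas $\Lambda\to n^{-1}+n^{-2}$.

We add two complements. The first identifies the leading constant.

**Proposition 1.** *If $n\to\infty$, $nEv\to\infty$ and $Ed^4=o(Ev^2)$, then*

$$\mathcal E\sim\frac1n\int\Big\{\int G^2(t,s)\,d\mu(s)\Big\}^2d\mu(t).$$

**Proof.** The right side is $nEv^2$. Take $F=[0,1]$, so that $Z=\Delta$. By the Cauchy–Schwarz inequality, $E(d^2v)=o(Ev^2)$. Lemma 2 shows that $E\operatorname{tr}\Delta^4$ and $E\operatorname{tr}(T\Delta^3)$ are $o(nEv^2)$. Also

$$E\operatorname{tr}(T\Delta T\Delta)=nEv^2-n^{-1}\operatorname{tr}T^4,\qquad n^{-1}\operatorname{tr}T^4\le n^{-1}\operatorname{tr}T^2=Ev\le\frac{nEv^2}{nEv}.$$

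The assertion follows from (5) and (11). □

The second concerns a point not used in the fit. Let $W^{(1)}$ be the weight function obtained by dropping the first summand of (1). It is independent of $t_1$.

**Proposition 2.** *Under the assumptions of Theorem 2,*

$$E\min\Big[w(t_1),\ \frac1{n^2}\sum_{j\ge2}\{W^{(1)}(t_1,t_j)-G(t_1,t_j)\}^2\Big]\lesssim\Lambda\,Ew .$$

**Proof.** Let $e$ be the length of the first row of $H-\Gamma$, so that $Ee^2=\mathcal E/n\lesssim\Lambda Ew$. If $d_1>\frac14$, then $w_1\le16\psi(w_1)$. If $d_1\le\frac14$ and $H_{11}>\frac12$, then $w_1\le1\le16e^2$.

In the remaining case, let $h$ and $\gamma$ be the first rows of $H$ and $\Gamma$ without their diagonal entries. By Lemma 1(c), the second entry of the minimum is $|h/(1-H_{11})-\gamma|^2$. Since $|h|\le1$ and $H_{11}\le d_1+e$,

$$|h/(1-H_{11})-\gamma|\le e+2H_{11}|h|\le4e+2d_1|\gamma| .$$

Finally, $E(d_1^2|\gamma|^21_{d_1\le1/4})\le q/n\le\Lambda Ew$. □

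Thus (15) also makes the relative error tend to zero in probability at a new point drawn from $w\,d\mu/\int w\,d\mu$.

## 3. The error for doubling designs

Let $L=\lambda^{1/2}L_0$, where $L_0$ is a fixed regular operator and $0<\lambda\le1$. Write $I(t,r)=[t-r,t+r]\cap[0,1]$. Suppose that $\mu$ is fixed, has no atoms and is *doubling*: $\mu(I(t,2r))\le C_\mu\,\mu(I(t,r))$ for all $t\in[0,1]$ and $r>0$. In this section the constants in $\lesssim$ and $\asymp$ may depend on $L_0$ and $\mu$.

Define $h(t)\in(0,1]$ and $p(t)$ by

$$p(t)=\mu(I(t,h(t))),\qquad h(t)^{2m-1}p(t)=\lambda .$$

This extends the local bandwidth of Silverman (1984). Similar scales are used for Schrödinger operators (Shen, 1995).

**Lemma 7.** *Uniformly in $t$ and $\lambda$, $v(t)\asymp d(t)\asymp1/(np(t))$.*

**Proof.** Fix $t$, and abbreviate $h=h(t)$, $p=p(t)$, $I_t=I(t,h)$. Put

$$[f]=\sup_{I_t}|f|+\sup_{s\ne s'\in I_t}|f(s)-f(s')|\,(h/|s-s'|)^{1/2}.$$

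We first show that

$$[f]\lesssim p^{-1/2}\|f\|. \tag{16}$$

Write $f=u+f_1$, where $L_0u=0$ and $f_1^{(j)}(t)=0$ for $j<m$. Gronwall's inequality gives $\|f_1^{(m)}\|_{L_2(I_t)}\lesssim\|L_0f\|_{L_2(I_t)}$. Integrating,

$$[f_1]\lesssim h^{m-1/2}\|L_0f\|_{L_2}\le p^{-1/2}\|f\| .$$

With supremum norms on $I_t$, the equation $L_0u=0$ gives $h^m\|u^{(m)}\|_\infty\lesssim\sum_{j<m}h^j\|u^{(j)}\|_\infty$. The standard interpolation inequality

$$h^j\|u^{(j)}\|_\infty\le\eta h^m\|u^{(m)}\|_\infty+C_\eta\|u\|_\infty\qquad(j<m),$$

with $\eta$ small, then yields $h\|u'\|_\infty\lesssim\|u\|_\infty$. So $|u|\ge\|u\|_\infty/2$ on a subinterval of $I_t$ of length $\gtrsim h$. By doubling, this subinterval has measure $\gtrsim p$. Hence

$$[u]^2\lesssim p^{-1}\int_{I_t}u^2d\mu\lesssim p^{-1}\int f^2d\mu+[f_1]^2,$$

and (16) follows.

Since $G(t,t)=\sup_ff(t)^2/\|f\|^2$, (16) gives $G(t,t)\lesssim1/p$. A smooth bump of height one and radius $h$ centred at $t$ has squared norm $\lesssim p+\lambda h^{1-2m}=2p$. Thus $G(t,t)\asymp1/p$.

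Applying (16) to $G_t$ now gives $[G_t]\lesssim G(t,t)$. So $G(t,s)\ge G(t,t)/2$ on $I(t,c'h)$ for some constant $c'>0$. By doubling, $nv(t)\gtrsim G^2(t,t)p\gtrsim1/p$. Finally, $v\le d$. □

The lemma gives $w\asymp d+d^2$ and $\psi(w)\asymp d^2$. Therefore

$$\Lambda\asymp\min(1,\theta/n),\qquad \theta=\frac{\int p^{-2}d\mu}{\int p^{-1}d\mu}.$$

As $\lambda\to0$, we have $\sup p\to0$ and so $\theta\to\infty$. The term $1/n$ in Theorem 2 is then negligible for large $n$.

If $\mu$ has a density comparable to $t^\alpha$, $\alpha\ge0$, then

$$p(t)\asymp\lambda^{1/(2m)}\max(t,t_0)^{\alpha(2m-1)/(2m)},\qquad t_0=\lambda^{1/(2m+\alpha)} .$$

Integration gives $\int p^{-1}d\mu\asymp\lambda^{-1/(2m)}$ and

$$\int p^{-2}d\mu\asymp t_0^{-\alpha-1}+\lambda^{-1/m}\int_{t_0}^1t^{-\alpha(m-1)/m}\,dt .$$

This proves the following.

**Corollary.** *In the setting of this section, let $n\to\infty$ and $\lambda\to0$. Then $\rho\asymp\min(1,\theta/n)$. For a density comparable to $t^\alpha$, $\alpha\ge0$,*

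$$\theta\asymp\begin{cases}\lambda^{-1/(2m)},&\alpha(m-1)<m,\\[2pt] \lambda^{-1/(2m)}\log(1/\lambda),&\alpha(m-1)=m,\\[2pt] \lambda^{1/(2m)-(\alpha+1)/(2m+\alpha)},&\alpha(m-1)>m.\end{cases}$$

□

For a density bounded above and below, and $h=\lambda^{1/(2m)}\to0$, equivalence thus holds exactly when $nh\to\infty$. Proposition 1 then applies, and the root mean square difference at the knots between the noise parts of the two estimators has exact order $\sigma/(nh)$.

For cubic splines ($m=2$) and the density $2t$, equivalence holds exactly when $n\lambda^{1/4}\to\infty$. Here $\sup_tG(t,t)\asymp\lambda^{-2/5}$, so any condition requiring $n\gtrsim\sup_tG(t,t)$ is too strong by a power of $\lambda$.

## 4. Asymptotic mean squared error

We return to general $L$ and $\mu$, with i.i.d. knots and absolute constants. For $g\in\mathcal H$ put

$$b(t)=(Pg)(t)=\int_0^1(LG_t)(s)\,(Lg)(s)\,ds,$$

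$$R=\int(b^2+\sigma^2w)\,d\mu,\qquad \kappa=\sup_tG(t,t)\int_0^1(Lg)^2 .$$

The function $b$ is the bias term of Abramovich (1993), and $b^2\le\kappa$ by the Cauchy–Schwarz inequality. Define remainders $\omega_i$ by

$$\hat g(t_i)-g(t_i)=-b(t_i)+\frac1n\sum_jG(t_i,t_j)\varepsilon_j+\omega_i. \tag{17}$$

We have $(I-H)\Phi g=\Phi A^+b$ and $\Phi(I-A^+)b=U(A^+)^{1/2}\Delta b$. Hence

$$\frac1nE\sum_i\omega_i^2\le\frac{\sigma^2\mathcal E}n+E\|(A^+)^{1/2}\Delta b\|^2 .$$

By (14), the first term is $\lesssim\sigma^2\Lambda Ew$.

For the second, split along $\Pi$. On the range of $I-\Pi$ we have $A^+\le2I$. On the range of $\Pi$ we have $\Delta^2\le I$. Moreover, (4) gives $\langle b,A^+b\rangle\le\langle g,Pg\rangle$. Since $\Delta b$ is a centred sum of independent vectors, Lemma 4 yields

$$E\|(A^+)^{1/2}\Delta b\|^2\le2E\|\Delta b\|^2+\Pr(N\ge1)\int(Lg)^2\lesssim E(db^2)+q\int(Lg)^2 .$$

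If $d>\eta$ and $\eta\le1$, then $d\le\eta^{-3}\psi(w)$. Taking $\eta=\Lambda^{1/4}$ gives

$$E(db^2)\le\eta Eb^2+\kappa\eta^{-3}\Lambda Ew=\Lambda^{1/4}(Eb^2+\kappa Ew).$$

Also, by the definition of $\kappa$ and the Cauchy–Schwarz inequality,

$$q\int(Lg)^2\le\kappa E\{v\min(1,d)\}\le\kappa\,(Ev\cdot q/n)^{1/2}\le\kappa\Lambda^{1/2}Ew .$$

By (6), the sum of the first two terms on the right of (17) has mean square between $(1-1/n)R$ and $R$. We arrive at the following result.

**Theorem 3.** *Under the assumptions of Theorem 2, for every $g\in\mathcal H$,*

$$\frac1nE\sum_i\omega_i^2\lesssim(1+\kappa/\sigma^2)\,\Lambda^{1/4}R .$$

*If (15) holds and $\kappa/\sigma^2$ stays bounded as $n\to\infty$, then*

$$\frac1nE\sum_i\{\hat g(t_i)-g(t_i)\}^2=(1+o(1))\int(b^2+\sigma^2w)\,d\mu .$$

□

The bound on $\kappa$ is automatic when $L=\lambda^{1/2}L_0$, $\lambda$ is bounded, and $L_0,\mu,g$ are fixed. Indeed, comparing (2) with its value at $\lambda=1$ gives $\sup_tG(t,t)=O(1/\lambda)$. No density or doubling assumption is needed for this. For the designs of Section 3, (15) also implies $Ed^2=o(Ew)$. Then $w$ may be replaced by $v$, and for uniform $\mu$ we obtain the integrated form of Abramovich's mean squared error formula.

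**Remark.** The proofs of Theorems 2 and 3 and of the two propositions use only the following structure. The space $\mathcal H$ is a separable Hilbert space of functions with a bounded measurable reproducing kernel, $\int G(t,t)\,d\mu>0$, and $\|f\|^2-\int f^2d\mu$ is a nonnegative quadratic form, which serves as the penalty. These results therefore hold with the same constants, in any dimension, for thin plate splines, kernel ridge regression and linear least squares whenever this structure is present.
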